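# Exponential Steepest Ascent from a Chain of Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kaznatcheev and van Marle that steepest ascent can take exponentially many steps on Boolean valued constraint satisfaction problems (VCSPs) of arity five and pathwidth four. Our instance is a weighted triangular system of parity equations on $3n$ variables, with arity at most three and pathwidth at most two. Its steepest ascent from the all-zero assignment is unique and has length exactly $3(2^n-1)$. The proof uses one invariant on the set of violated equations, and needs no padding, encoding, or tables of gadget states. Pathwidth two was already known, even for binary constraints; the contribution here is a simpler construction and proof.

## 1 Introduction

Steepest ascent is the local search algorithm that always moves to the best neighbouring assignment, and stops when no neighbour is better than the current one. If the objective is a sum of valued constraints whose graph has bounded pathwidth, then dynamic programming finds a global optimum efficiently. Yet steepest ascent can need exponentially many steps to reach even a local optimum. How simple can an example of this be, and how easily can it be verified?

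Cohen et al. [1] gave a Boolean example of arity 8 and pathwidth 7. Kaznatcheev and van Marle [5] improved this to arity 5 and pathwidth 4, with an ascent of length $\Theta(2^{d/5})$ on $d$ variables. They build a long ordered ascent on larger domains, pad it into a steepest ascent, encode the padded domains in bits, and then reduce the arity.

Stronger results are now known. Kaznatcheev and Vazquez Alferez [7] observed that an older construction of Haken and Luby [2], with seven variables per gadget, has pathwidth 3. Kaznatcheev and Vazquez Alferez [6] and, in parallel, van Marle [9] reached pathwidth 2 with binary constraints. The proof in [6] is the closest to ours and the simplest that we know of. It uses a gadget with six variables and thirteen constraints, works out the ascents through two versions of that gadget, and composes them by induction. There are also chains of six- or eight-variable gadgets on which *every* ascent from a designated assignment is exponential [3, 8, 10].

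In this article we take every constraint to be a parity equation. Flipping a variable then toggles a fixed set of constraints between satisfied and violated, whatever the other variables are. So we never need to track the assignment, only the set of violated constraints. We prove the main result of [5], with arity 3, pathwidth 2 and length $\Theta(2^{d/3})$, in two steps:

**Section 3:** Define a chain of weighted parity equations, and bound its arity and pathwidth (see Proposition 3).

**Section 4:** Show that steepest ascent from the all-zero assignment always repairs the violated equation of least index, and count its steps (see Theorem 4).

Several ingredients are borrowed. Chains in which each gadget runs the next one twice appear in [2, 4, 6]. Giving priority to low indices through a small gain that decreases with the index is taken from [5, 6]. Letting each variable's own constraint outweigh the constraints downstream of it is also standard, and is used in [6]. Finally, taking the XOR of a signal with a delayed copy of itself is the folklore frequency doubler of digital electronics.

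## 2 Background

An *assignment* is a vector $x\in\{0,1\}^d$. Two assignments are *adjacent* if they differ by the *flip* of one variable. We write $\oplus$ for addition modulo 2 and $[d]$ for $\{1,\dots,d\}$.

▶ **Definition 1.** *A* valued constraint *with* scope *$S\subseteq[d]$ is a function $\{0,1\}^S\to\mathbb Z$. A* Boolean VCSP *is a collection of valued constraints, and its* fitness function *$f$ is their sum. Its* arity *is the largest size of a scope. Its constraint hypergraph has* pathwidth *at most $p$ if there is a sequence of subsets of $[d]$, called* bins*, each of size at most $p+1$, such that every scope lies in some bin and the bins containing any given index are consecutive.*

The *gain* of a flip is the change in $f$ that it causes. An assignment is a *local solution* if no flip has positive gain.

▶ **Definition 2.** *An* ascent *of length $T$ is a sequence $x^0,\dots,x^T$ in which each step is a flip of positive gain and $x^T$ is a local solution. It is a* steepest ascent *if each step has the largest gain available at that point.*

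## 3 A Chain of Parity Constraints

Fix $n\ge1$ and let $d=3n$. We introduce one equation for each $i\in[d]$:

$$
E_i:\qquad x_i=\begin{cases}
x_{i+1} & \text{if } 3\nmid i,\\
x_{i+1}\oplus x_{i+3} & \text{if } 3\mid i \text{ and } i<d,\\
1 & \text{if } i=d.
\end{cases}
\tag{1}
$$

```
+-----------------+
|                 v
x9 -> x8 -> x7 -> x6 -> x5 -> x4 -> x3 -> x2 -> x1
                  |                 ^
                  +-----------------+
```

**Figure 1** The system for $n=3$. An arrow from $x_i$ to $x_j$ means that $x_i$ is on the right-hand side of $E_j$. A flip of $x_9$ reaches $x_6$ twice: once directly, and once after a delay.

Let $K_i$ be the set of indices of the equations that have $x_i$ on their right-hand side. Thus $K_1=\emptyset$ and $K_3=\{2\}$, and for all other $i$,

$$
K_i=\begin{cases}\{i-1\} & \text{if } 3\nmid i,\\ \{i-3,\ i-1\} & \text{if } 3\mid i.\end{cases}
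$$

Define positive weights $w_1,\dots,w_d$ recursively by

$$
w_i=(d+1-i)+\sum_{j\in K_i}w_j. \tag{2}
$$

The VCSP $\mathcal C_n$ has one constraint for each $i$, with value $0$ if $E_i$ holds and $-w_i$ otherwise. Writing $V$ for the set of indices of the equations that $x$ violates, we have

$$
f(x)=-\sum_{i\in V}w_i .
$$

▶ **Proposition 3.** *$\mathcal C_n$ has arity at most 3, pathwidth at most 2, and weights of $O(n)$ bits.*

**Proof.** For $1\le i<d$, let the bin $B_i$ consist of $i$, $i+1$, and the least multiple of 3 greater than $i$. Then $B_i$ contains the scope of $E_i$, and $B_{d-1}$ also contains the scope of $E_d$. Among the bins that exist, an index $j$ lies exactly in $B_{j-3},\dots,B_j$ if $3\mid j$, and exactly in $B_{j-1},B_j$ otherwise. This gives the arity and pathwidth.

The weights increase with $i$. Setting $w_0=0$, Equation (2) gives $w_{3k}\le 2w_{3k-3}+3d$, so $w_d<3d\cdot2^n$. ◀

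## 4 Exponential Steepest Ascent on the Chain

▶ **Theorem 4.** *For every $n\ge1$, the Boolean VCSP $\mathcal C_n$ on $3n$ variables has a unique steepest ascent from the all-zero assignment, and this ascent has length $3(2^n-1)$.*

We first identify the steps of the ascent, and then count them.

▶ **Lemma 5.** *Along a steepest ascent from the all-zero assignment, whenever $V\neq\emptyset$, the next step flips $x_i$ for $i=\min V$. This step replaces $V$ by the disjoint union of $V\setminus\{i\}$ and $K_i$.*

**Proof.** Flipping $x_j$ toggles exactly $E_j$ and the equations indexed by $K_j$. So Equation (2) gives:

- if $j\notin V$, the gain is at most $-w_j+\sum_{k\in K_j}w_k<0$;
- if $j\in V$ and $K_j\cap V=\emptyset$, the gain is exactly $w_j-\sum_{k\in K_j}w_k=d+1-j>0$.

We maintain the following invariant, which holds at the start because there $V=\{d\}$:

$$
\text{every } j\in V \text{ other than } \min V \text{ satisfies } j\equiv2 \pmod 3 \text{ and } j-1\notin V. \tag{3}
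$$

Suppose that (3) holds, and let $i=\min V$. Then $K_j\cap V=\emptyset$ for every $j\in V$. For $j=i$ this is because the elements of $K_i$ are less than $i$, and for the other $j$ it is because $K_j=\{j-1\}$. Hence the improving flips are those of the $x_j$ with $j\in V$, and their gains are $d+1-j$. The unique best flip is that of $x_i$. It removes $i$ from $V$ and adds the elements of $K_i$.

It remains to check (3) after this step. A surviving index $j$ has $j-1\ge i$, so $j-1$ was not added. The least added index, if there is one, is the new minimum. A second index is added only when $3\mid i$ and $K_i=\{i-3,i-1\}$. In that case $i-1\equiv2\pmod 3$, and $i-2$ is not in the new set. ◀

**Proof of Theorem 4.** By Lemma 5 the steepest ascent is unique. Since fitness strictly increases, it continues until $V=\emptyset$, where $f$ has its maximum value $0$.

Let $t_i$ be the number of times that $x_i$ is flipped. By Lemma 5, $E_i$ is repaired exactly when $x_i$ flips, and it is broken exactly when a variable on its right-hand side flips. All equations hold at the end, and all but $E_d$ hold at the start. So the counts satisfy Equation (1) over the integers:

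$$
t_d=1,\qquad t_i=t_{i+1}\ \text{ if } 3\nmid i,\qquad t_i=t_{i+1}+t_{i+3}\ \text{ if } 3\mid i \text{ and } i<d .
$$

Working down from $d$ gives $t_{3k}=t_{3k-1}=t_{3k-2}=2^{n-k}$. The length of the ascent is therefore $3\sum_{k=1}^n2^{n-k}=3(2^n-1)$. ◀

▶ **Example 6.** For $n=2$ the weights are $(w_1,\dots,w_6)=(6,11,15,18,20,36)$. The set $V$ evolves as follows, with gains shown above the arrows:

$$
\{6\}\xrightarrow{1}\{3,5\}\xrightarrow{4}\{2,5\}\xrightarrow{5}\{1,5\}\xrightarrow{6}\{5\}\xrightarrow{2}\{4\}\xrightarrow{3}\{3\}\xrightarrow{4}\{2\}\xrightarrow{5}\{1\}\xrightarrow{6}\emptyset .
$$

The violation of $E_5$ waits while $x_3,x_2,x_1$ flip. It then moves down the chain and makes them all flip again.

## 5 Summary and Future Directions

Proposition 3 and Theorem 4 give a Boolean VCSP of arity at most 3 and pathwidth at most 2 whose steepest ascent from the all-zero assignment is exponentially long, with no ties to break. This contains the main result of [5].[^1] The pathwidth cannot be lowered further. Pathwidth 1 forces the constraint graph to be a forest, and Kaznatcheev, Cohen and Jeavons [4] showed that every ascent of a tree-structured binary Boolean VCSP has at most quadratic length.

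We use ternary constraints, so we do not recover the stronger result for binary constraints in [6, 9]. Nor are all of our ascents long. By Equation (2), flipping $x_i$ is improving whenever $i\in V$. Always choosing $i=\max V$ lowers the largest violated index at every step, and so reaches the optimum from any assignment in at most $3n$ steps. Kaznatcheev and Volgering [8] conjecture that every Boolean VCSP of treewidth two has an ascent of polynomial length from every assignment. Parity constraints, where only the violated set needs to be tracked, may be a convenient first setting in which to test that conjecture.

[^1]: To have arity exactly 5 and pathwidth exactly 4, add a constant constraint on five new variables. Their flips have gain zero, so no ascent uses them.
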